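# Debiased Compression Beyond the Importance Sampling Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased compression turns a sample from the wrong distribution $\mathbb Q$ into a small weighted summary of a target $\mathbb P$. Existing guarantees are measured against the best nonnegative reweighting. That benchmark can require $e^{\Omega(D)}$ points when the log density ratio is $D$, and $D$ often grows linearly with dimension. We show that negative weights make the cost polynomial in $D$ at every fixed accuracy. For any analytic kernel and any unknown semi-log-concave $\mathbb Q$, Signed Stein Thinning returns $m$ points with maximum mean discrepancy $O(m^{-\theta/2})$, up to a tail term. The constants are dimension-free, and $\theta=\Omega(1/\log D)$ whenever the bias moves points by at most a constant multiple of the kernel's length scale. A lower bound for all signed coresets shows that our exponent is asymptotically optimal. A similar guarantee holds for any sampler that injects Gaussian noise, with no ergodicity or density ratio condition. For tempered strongly log-concave targets with analytic scores in $\mathbb R^d$, signed weights drive the usual kernel Stein discrepancy below any constant with $d^{O(\log d)}$ points, while simplex weights need $e^{\Omega(d)}$.

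## 1 Introduction

Many computations replace a distribution $\mathbb P$ by a few weighted points at which an expensive function is then evaluated. The available points often follow a different distribution $\mathbb Q$, because the Markov chain that produced them was tempered, approximate, or stopped early.

A kernel with known mean under $\mathbb P$ makes it possible to correct this bias without knowing $\mathbb Q$. Black-box importance sampling (Liu and Lee, 2017; Hodgkinson et al., 2020) and Stein thinning (Riabiz et al., 2022) choose simplex weights that reduce the maximum mean discrepancy (MMD) to $\mathbb P$; see Liu et al. (2026) for a survey. Li, Dwivedi, and Mackey (2024) showed that very small coresets nearly match the best simplex reweighting. Hayakawa (2026) and Neumayer et al. (2026) have since sharpened the theory of positive weights on random nodes.

This line of work shares a limitation with importance sampling, which typically needs about $e^{\mathrm{KL}(\mathbb P\|\mathbb Q)}$ points (Chatterjee and Diaconis, 2018). Nonnegative weights cannot represent a region that the sample never reaches, and in high dimension even mild tempering puts the bulk of $\mathbb P$ out of reach. Li et al. also construct constant-preserving coresets, whose weights may be negative, but their guarantees for these use the same simplex benchmark. Bounds for kernel regression under covariate shift likewise pay for the density ratio or its second moment (Ma et al., 2023).

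We show that constant-preserving weights escape this barrier. Our four contributions are summarized in Tab. 1.

First, we introduce *Signed Stein Thinning* (SST, Alg. 1) and prove a dimension-free guarantee whose sample size is polynomial in the *logarithm* of the density ratio (Thm. 1). Second, for samplers that inject Gaussian noise, we dispense with mixing and density ratio conditions (Thm. 2). Third, we prove that the exponent in Thm. 1 is asymptotically optimal among all constant-preserving coresets (Thm. 3). Finally, we separate signed from simplex weights exponentially for tempering with the inverse multiquadric Stein kernel, a combination used in the experiments of Li et al. (Thm. 4).

**Table 1: Input points needed for MMD $\varepsilon$.** Here $\varepsilon$ is below a small constant, the transport distance $W$ is comparable to the kernel's length scale, and tail terms are omitted.

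| Input | Simplex weights | SST | Source |
|---|---|---|---|
| Log-concave $\mathbb Q$, log density ratio at most $D$ | $e^{\Omega(D)}$ in the worst case | $D^{O(\log(1/\varepsilon))}$ | Thms. 1, 3 |
| Any confined sequence with Gaussian noise of scale $s$ | no known guarantee | $(W/s)^{O(\log(1/\varepsilon))}$ | Thm. 2 |
| Tempered target in $\mathbb R^d$, Stein kernel | $e^{\Omega(d)}$ | $d^{O(\log(d/\varepsilon))}$ | Thm. 4 |

The proof transports $\mathbb Q$ to $\mathbb P$ along straight lines. If the transport is optimal, the log density ratio grows at most linearly in time, so the first $1/D$ of the journey can be importance sampled cheaply. The kernel mean is an analytic function of time, so it can be extrapolated from that short stretch to the endpoint. Extrapolation is linear, and the result is a signed reweighting of the input. The algorithm never computes the transport, because it competes with every signed reweighting.

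The ingredients have a history. The density bound is a form of McCann's (1997) displacement convexity. Stable extrapolation in one variable is treated by Demanet and Townsend (2019) and Trefethen (2020), and Durmus et al. (2016) extrapolate across several chains with known step sizes. The closest multivariate results are the dimension-free Remez-type inequalities of Carbery and Wright (2001) and Nazarov, Sodin, and Volberg (2003). Kalavasis et al. (2024) used the former to transfer low-degree polynomial regression beyond bounded density ratios. To our knowledge, none of these works gives reweighting guarantees for an unknown input distribution or identifies the optimal exponent.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a Hilbert space norm, $\Delta_{n-1}$ for the simplex in $\mathbb R^n$, and $\|w\|_0$ for the number of nonzero entries of $w$. Inequalities between measures hold setwise. Logarithms are natural.

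## 2 Signed Debiased Compression

We adopt the framework of Li et al. (2024). We are given points $\mathcal S_n=(x_i)_{i=1}^n$ in $\mathbb R^d$ and a kernel $k_{\mathbb P}$ whose feature map $\phi(x)=k_{\mathbb P}(x,\cdot)$ has mean zero under $\mathbb P$. A weight vector $w\in\mathbb R^n$ is *constant-preserving* if $\sum_iw_i=1$. Its error and the simplex benchmark are
$$\mathrm{MMD}(w)=\Big\|\sum_iw_i\phi(x_i)\Big\|,\qquad \mathrm{MMD}_{\rm OPT}=\min_{w\in\Delta_{n-1}}\mathrm{MMD}(w).$$
Negative weights can amplify errors in integrand evaluations, so we control the larger quantity
$$\mathrm{MMD}_\lambda(w)=\big(\mathrm{MMD}(w)^2+\lambda|w|^2\big)^{1/2},\qquad\lambda\ge0.$$
This is the worst root mean squared integration error over the unit ball of the reproducing kernel Hilbert space (RKHS) when each evaluation has independent centered noise of variance $\lambda$.

### 2.1 Kernel assumptions

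**Definition 1 (Analytic map).** A Hilbert space valued map $f$ is *$(A,\sigma)$-analytic* on a convex set $\mathcal X$ if, for all $x,y\in\mathcal X$, $t\in[0,1]$, and integers $j\ge0$,
$$\Big\|\tfrac{d^j}{dt^j}f(x+t(y-x))\Big\|\le A\,j!\,(|y-x|/\sigma)^j.$$

**Assumption 1 (Analytic mean-zero kernel).** We have $\mathbb E_{\mathbb P}\|\phi\|<\infty$ and $\mathbb E_{\mathbb P}\phi=0$, and $\phi$ is $(A,\sigma)$-analytic on a closed convex set $\mathcal X$.

Our running examples start from the Gaussian kernel $e^{-|x-y|^2/(2\ell^2)}$ or the inverse multiquadric (IMQ) kernel $(1+|x-y|^2/\ell^2)^{-1/2}$, with feature map $\psi$. The *centered kernel* has feature map $\psi-\mathbb E_{\mathbb P}\psi$. The *Stein kernel* of a density $p$ has feature map $\nabla\log p\otimes\psi+\nabla\psi$, and it is mean-zero when $\mathbb E_{\mathbb P}|\nabla\log p|<\infty$ (Gorham and Mackey, 2017). App. A verifies that both are analytic.

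**Proposition 1 (Analyticity of standard kernels).** For a Gaussian or IMQ base kernel with bandwidth $\ell$:

(a) the centered feature map is $(2,\ell/2)$-analytic on $\mathbb R^d$ for every $\mathbb P$;

(b) if $\nabla\log p$ is $(A_1,\sigma)$-analytic on $\mathcal X$ with $\sigma\le\ell/2$, then the Stein feature map is $(A_1+\sqrt d/\sigma,\ \sigma/2)$-analytic on $\mathcal X$.

### 2.2 Input point assumptions

We measure bias by a log density ratio $D\ge 0$ and a transport distance $W>0$. Each bound may fail on a rare event.

**Assumption 2 ($(D,W)$-bias).** The distributions $\mathbb P,\mathbb Q$ have densities $p,q$, and $q(x)e^{-L|x|^2/2}$ is log-concave for some $L\ge0$. Some coupling $X\sim\mathbb Q$, $Y\sim\mathbb P$ has an event $\mathcal G$ of probability greater than $1/2$ on which
$$X,Y\in\mathcal X,\qquad |X-Y|\le W,\qquad p(Y)\le e^Dq(Y).$$
We set $D_*=D+LW^2/2$ and $\varepsilon_{\rm tail}=2\,\mathbb E[\|\phi(Y)\|\mathbf 1_{\mathcal G^c}]$.

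The condition on $q$ is called semi-log-concavity. It holds for every log-concave density and for every density with an $L$-Lipschitz score, including multimodal ones. Assumption 2 asks for no regularity of $p$.

**Assumption 3 (Autocorrelation time).** Each $x_i$ has law $\mathbb Q$, and for some $\tau\ge1$ every bounded $g$ satisfies $\mathrm{Var}\big(\frac1n\sum_ig(x_i)\big)\le\frac\tau n\mathbb E_{\mathbb Q}g^2$.

Independent samples have $\tau=1$. A stationary reversible chain with spectral gap $\gamma$ has $\tau=2/\gamma$.

### 2.3 Debiased compression via Signed Stein Thinning

SST is kernel herding (Chen et al., 2010; Bach et al., 2012) over the constant-preserving weights with negative mass at most $B$. Each step adds one point and subtracts another. The budget $B$ is selected by the computable error, so the method needs no information about $\mathbb Q$ or the size of the bias.

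> **Algorithm 1: Signed Stein Thinning (SST)**
>
> **Input:** kernel $k_{\mathbb P}$, points $\mathcal S_n$, output size $m\ge2$, noise level $\lambda\ge0$
>
> 1. Let $K=k_{\mathbb P}(\mathcal S_n,\mathcal S_n)+\lambda I$, with columns computed on demand, and let $T=\lfloor m/2\rfloor$.
> 2. For each $B\in\{1,2,4,\dots\}$ with $B\le m$:
>    - Set $v=g=0\in\mathbb R^n$.
>    - Repeat $T$ times: choose $i\in\arg\min_l g_l$ and $j\in\arg\max_l g_l$, set $a=(1+B)e_i-Be_j$, and update $v\leftarrow v+a$ and $g\leftarrow g+Ka$.
>    - Set $w^B=v/T$.
>
> **Return:** the candidate $w_{\rm SST}=w^B$ with the smallest $(w^B)^\top Kw^B$

The output is constant-preserving and has at most $m$ nonzero entries. It costs $O(nm\log m)$ kernel evaluations and arithmetic operations. Its accuracy is governed by the exponent
$$\theta(\rho,G)=\begin{cases}\dfrac{\log(1/\rho)}{\log(2eG/\rho)}&0<\rho\le1/2,\\[3mm] \dfrac{5^{-4\rho}\log2}{\log(4eG)}&\rho>1/2,\end{cases}\qquad G\ge1.$$
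Our main result is proved in App. C.1.

**Theorem 1 (MMD guarantee for SST).** Under Assumptions 1–3, let $2\le m\le n/\tau$ and
$$G=\max\Big\{1,\frac{D_*}{\log(en/(\tau m))}\Big\},\qquad\theta=\theta(W/\sigma,G).$$
If $\mathcal E$ is the event that $\mathcal S_n\subset\mathcal X$, then
$$\mathbb E\big[\mathrm{MMD}_\lambda(w_{\rm SST})\mathbf 1_{\mathcal E}\big]\le153\,(A+\sqrt\lambda)\,m^{-\theta/2}+\varepsilon_{\rm tail}.\tag{1}$$

The dimension does not appear in (1). If $W/\sigma$, $A$, and $\lambda$ are bounded, then error $\varepsilon+\varepsilon_{\rm tail}$ needs only
$$m=n/\tau=(2+D_*)^{O(\log(2/\varepsilon))}.$$
For centered kernels, the condition $W=O(\sigma)$ is mild. With the median heuristic bandwidth, it lets the bias move each point as far as the typical distance between two sample points. Smaller displacements give a rate that does not degrade with dimension.

**Example 1.** Let $\mathbb Q$ be $1$-strongly log-concave, and let $\mathbb P$ be *any* target with $p\le e^Dq$, where $D=d^b$ and $0<b<1$. Use a centered kernel with $\ell=\sqrt d$.

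If $\mathbb P(S)>e^{-D}$, then $\mathbb Q(S)\ge e^{-2D}$. Gaussian concentration then gives the $4\sqrt D$-neighborhood of $S$ a $\mathbb Q$-mass of at least $1-e^{-D}$. By Strassen's (1965) theorem, Assumption 2 holds with $W=4\sqrt D$ and $\Pr(\mathcal G^c)\le e^{-D}$. Hence, for independent inputs and $d\to\infty$,
$$\mathbb E\,\mathrm{MMD}(w_{\rm SST})=O\big(m^{-\frac{1-b}{2(1+b)}+o(1)}+e^{-D}\big).$$
For $b=1/2$, importance sampling can need about $e^{\sqrt d}$ points, while SST converges at rate $m^{-1/6+o(1)}$.

The same argument improves the change of measure bound $\mathbb E_{\mathbb P}f\le e^D\mathbb E_{\mathbb Q}f$ (App. C.2).

**Corollary 1 (Change of measure for analytic functions).** Under Assumption 2, let $f:\mathbb R^d\to[0,1]$ be $(1,\sigma)$-analytic on $\mathcal X$. With $\theta=\theta(W/\sigma,\max\{1,D_*\})$,
$$\mathbb E_{\mathbb P}f\le58\,(\mathbb E_{\mathbb Q}f)^\theta+\Pr(\mathcal G^c).$$

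Taking $f$ to be an analytic loss bounds the risk of a predictor under covariate shift. The inequality is of the type studied by Nazarov et al. (2003). It allows $\mathbb Q$ to be non-log-concave, and it depends on the transport distance rather than the diameter of the domain.

## 3 Debiased Compression Without Mixing

The stationary density of an approximate chain is rarely understood, and a chain in burn-in is not stationary. Both difficulties disappear if the sampler injects Gaussian noise, as unadjusted and stochastic gradient Langevin samplers do.

**Assumption 4 (Noisy input).** We have $x_i=z_i+s\xi_i$, where $s>0$ and $\xi_i\sim\mathcal N(0,I)$ is independent of $(z_1,\dots,z_i,\xi_1,\dots,\xi_{i-1})$. The set $\mathcal X$ is a closed ball of diameter $W\ge4s\sqrt d$ with $\mathbb P(\mathcal X)>1/2$. The event $\mathcal E$ is that $\mathcal X$ contains every $x_i$ and the ball of radius $2s\sqrt d$ around every $z_i$.

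The centers $z_i$ may be chosen adversarially. They need not converge, explore, or depend on $\mathbb P$. The following result is proved in App. C.3.

**Theorem 2 (MMD guarantee for noisy inputs).** Under Assumptions 1 and 4, the bound (1) holds for all $2\le m\le n$ with
$$\theta=\theta\big(W/\sigma,\ (W/s)^2\big),\qquad\varepsilon_{\rm tail}=2\,\mathbb E_{\mathbb P}[\|\phi\|\mathbf 1_{\mathcal X^c}].$$

By comparison, the debiasing guarantee of Li et al. (2024, Thm. 1) assumes geometric ergodicity and a moment condition on $d\mathbb P/d\mathbb Q$.

With a Stein kernel, (1) controls integrands in the Stein RKHS. The weak convergence results of Gorham and Mackey (2017) concern probability measures and do not apply directly to signed ones. Our next result, proved in App. C.4, shows that the recorded scores nevertheless determine the target in a strong sense.

**Corollary 2 (Biased scores determine the target).** Under Assumption 4, let $\nabla\log p$ be $(A,\sigma)$-analytic on $\mathcal X$, and take $\theta$ as in Thm. 2. From $(z_i,x_i,\nabla\log p(x_i))_{i=1}^n$ and $(\mathcal X,s,\sigma)$ one can construct a distribution $\widehat{\mathbb P}$ on $\mathcal X$ with
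$$\mathbb E\big[\mathrm{TV}(\widehat{\mathbb P},\mathbb P)\mathbf 1_{\mathcal E}\big]\le CAW\,n^{-\theta/2}+\mathbb P(\mathcal X^c),$$
where $C$ is universal.

**Remark 1.** One may build $\widehat{\mathbb P}$ from the first half of the input and run SST on the second half, using a Gaussian or IMQ kernel centered at $\widehat{\mathbb P}$. Thm. 2 applies conditionally on the first half, and replacing $\widehat{\mathbb P}$ by $\mathbb P$ changes the MMD by at most $2\,\mathrm{TV}(\widehat{\mathbb P},\mathbb P)$. Scores alone therefore yield a guarantee in a target-independent metric. This route requires integrals against $\widehat{\mathbb P}$, and we make no claim about their cost.

## 4 Limits of Debiased Compression

### 4.1 Optimality of the exponent

The next theorem, proved in App. D.1, allows unlimited computation and arbitrarily large weights.

**Theorem 3 (Lower bounds for simplex and signed coresets).** Let $2\le m\le n$, $0<W\le1$, $D\ge2\log(8n)$, and $d\ge1+16\log(8n)$. There are a log-concave $\mathbb Q$ and a translate $\mathbb P$ satisfying Assumption 2 with $\mathcal X=\mathbb R^d$, $L=0$, and $\Pr(\mathcal G)=1$ for which the following holds. For the centered IMQ kernel with $\ell=1$, with probability at least $1/2$ over $n$ independent draws from $\mathbb Q$:

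(a) $\mathrm{MMD}_{\rm OPT}\ge W/16$, although the MMD between $\mathbb Q$ and $\mathbb P$ is at most $W$;

(b) every constant-preserving $w$ with $\|w\|_0\le m$ has $\mathrm{MMD}(w)\ge\frac13e^{-20}\,W m^{-\theta'/2}$, where
$$\theta'=\frac{4+\log(1/W)}{\log(G'/W)}+\frac{16}{\log\frac{d-1}{4\log(8n)}},\qquad G'=\frac D{\log(8n)}.$$

Part (a) says that simplex weights leave a constant fraction of the bias in place as long as $n\le e^{D/2}/8$. Part (b) identifies the best rate for signed weights.

**Example 2.** Take $W=d^{-a}$, $D=d^b$, $\log n\asymp d^c$, and $m\le\sqrt n$, with $a>0$ and $0<c<\min\{b,1\}$. As $d\to\infty$, both $\theta$ in Thm. 1 and $\theta'$ converge to $a/(a+b-c)$. If also $\log m/\log d\to\infty$, the minimax expected error of an $m$-point constant-preserving coreset is
$$m^{-\frac{a}{2(a+b-c)}+o(1)},$$
and SST attains it. If instead $W$ is constant, both exponents are $\Theta(1/\log D)$. The $\log(1/\varepsilon)$ in the first row of Tab. 1 is therefore necessary.

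### 4.2 An exponential separation for tempering

Simplex weights also fail for every well-conditioned log-concave target under tempering, as we prove in App. D.2.

**Theorem 4 (Correcting for tempering).** Fix $\beta\in(0,1)$ and $\kappa\ge1$. Let $p\propto e^{-V}$ on $\mathbb R^d$, $d\ge2$, with $I\preceq\nabla^2V\preceq\kappa I$. Use the IMQ Stein kernel with $\ell=\sqrt d$ and independent inputs from $q\propto p^\beta$. There are $c,C>0$, depending only on $(\beta,\kappa)$, such that for $2\le m\le n\le e^{cd}$:

(a) $\mathrm{MMD}_{\rm OPT}\ge c$ with probability at least $1-Ce^{-cd}$;

(b) if also $|\partial_v^j\nabla V|\le\kappa^jj!\,d^{(1-j)/2}$ for all unit $v$ and $j\ge2$, then, for any $\delta\in(0,1)$, SST with $\lambda=0$ satisfies
$$\mathrm{MMD}(w_{\rm SST})\le C\delta^{-1}\sqrt d\;m^{-c/\log d}$$
with probability at least $1-\delta-Ce^{-cd}$.

**Example 3.** Gaussian targets satisfy the condition in (b). For $\kappa\ge2$, so do logistic regression posteriors
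$$V(x)=|x|^2/2+\sum_i\log(1+e^{a_i^\top x+b_i})$$
with $\sum_ia_ia_i^\top\preceq\kappa I$ and $|a_i|\le\kappa/\sqrt d$. Indeed, the logistic function is bounded by $1$ on the strip $|\mathrm{Im}\,z|\le\pi/2$, so its $j$-th derivative is at most $j!$ in absolute value on $\mathbb R$. This gives $|\partial_v^j\nabla V|\le\kappa\,j!\max_i|a_i|^{j-1}$.

## 5 Conclusions and Future Work

For analytic kernels, the exponential cost of debiasing comes from the nonnegativity of the weights. Constant-preserving coresets need a number of points polynomial in the log density ratio at each fixed accuracy, tolerate independent evaluation noise, and can be found greedily.

These results concern large biases. When the bias and the dimension are small, the faster-than-Monte-Carlo guarantees of Li et al. (2024) are stronger than (1). Our constants are conservative, especially for $W>\sigma/2$, and we report no experiments. It remains open to combine both guarantees in one bound and to make the procedure of Remark 1 efficient for broad classes of targets.

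## A Proof of Prop. 1: Analyticity of standard kernels

Feature maps of the same kernel are isometric, so we may use $\psi(x)=e^{i\langle\omega,x\rangle}\in L^2(\Lambda)$, where $\Lambda$ is the isotropic spectral measure. For a unit vector $v$ we have $\|\partial_v^j\psi\|^2=\int\omega_1^{2j}d\Lambda$.

The Taylor series of the kernel at zero shows that this moment is $(2j-1)!!/\ell^{2j}$ for the Gaussian kernel and $((2j-1)!!)^2/\ell^{2j}$ for the IMQ kernel. Since $(2j-1)!!\le2^jj!$, the map $\psi$ is $(1,\ell/2)$-analytic. Centering affects only $j=0$, which proves (a).

For (b), the Leibniz rule gives $\|\partial_v^j(\nabla\log p\otimes\psi)\|\le A_1(j+1)!/\sigma^j$. Hölder's inequality and isotropy give
$$\|\partial_v^j\nabla\psi\|^2=\sum_{i=1}^d\int\omega_i^2\langle\omega,v\rangle^{2j}d\Lambda\le d\int\omega_1^{2j+2}d\Lambda\le d\Big(\frac{(j+1)!}{\sigma^{j+1}}\Big)^2.$$
Add the two norm bounds and use $j+1\le2^j$. ∎

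## B Transport, Extrapolation, and Greedy Selection

App. B.1 constructs a path that leaves $\mathbb Q$ slowly, App. B.2 extrapolates along it, and App. B.3 analyzes Alg. 1. App. B.4 combines these steps.

### B.1 A path with slowly growing density ratio

The Jacobian argument below follows McCann (1997) and Gangbo and McCann (1996). The cost is chosen to preserve the bound on displacements.

**Lemma B.1 (Slow path).** Let $q(x)e^{-L|x|^2/2}$ be log-concave. Let $\mathbb Q'\le2\mathbb Q$ and $\mathbb P'\le2e^D\mathbb Q$ be compactly supported probability measures that admit a coupling with $|X-Y|\le W$. Then some coupling with $|X-Y|\le W$ also satisfies
$$\mathrm{Law}((1-t)X+tY)\le2e^{t(D+LW^2/2)}\,\mathbb Q\qquad\text{for all }t\in[0,1].$$

*Proof.* The cases $t\in\{0,1\}$ are immediate, so let $t\in(0,1)$. Fix $N\ge1$ and set
$$h(v)=|v|^2+N(|v|^2-W^2)_+^3.$$
This function is $C^2$, and $\nabla^2h\succeq2I$. Let $\pi_N$ minimize $\mathbb E\,h(Y-X)$ over couplings of $\mathbb Q'$ and $\mathbb P'$, whose densities we denote by $q'$ and $p'$.

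**Step 1. The Jacobian has nonnegative eigenvalues.** By Kantorovich duality, there is a continuous $\chi$ such that the minimum in
$$U(x)=\min_{y\in\operatorname{supp}\mathbb P'}\{h(y-x)-\chi(y)\}$$
is attained at $y$ whenever $(x,y)\in\operatorname{supp}\pi_N$. The function $U$ is locally semiconcave. By Alexandrov's theorem, there is a set $E\subset\operatorname{supp}\mathbb Q'$ of full $\mathbb Q'$-measure on which $U$ has a second-order expansion and $\nabla U$ is differentiable along its domain.

Take $x\in E$ and $(x,y)\in\operatorname{supp}\pi_N$. The function $x'\mapsto h(y-x')-U(x')$ is minimized at $x$. The first- and second-order conditions are
$$y=T(x):=x+(\nabla h)^{-1}(-\nabla U(x)),\qquad H-\nabla^2U(x)\succeq0,$$
where $H=\nabla^2h(y-x)$. Thus $\nabla T=H^{-1}(H-\nabla^2U)$ is similar to a positive semidefinite matrix. Put $T_t=(1-t)\,\mathrm{id}+tT$. Applying $1-t+t\mu\ge\mu^t$ to each eigenvalue $\mu$ yields
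$$\det\nabla T_t\ge(\det\nabla T)^t.\tag{2}$$

**Step 2. $T_t$ is injective on $E$.** Suppose $T_t(x)=T_t(x')$, and let $v=T(x)-x$ and $v'=T(x')-x'$. Then $T(x')-x=tv+(1-t)v'$ and $T(x)-x'=tv'+(1-t)v$. The definition of $U$ gives
$$h(v)+h(v')\le h(T(x')-x)+h(T(x)-x').$$
Strict convexity forces $v=v'$, and hence $x=x'$.

**Step 3. Compare densities.** We use the area formula for approximately differentiable maps (Ambrosio et al., 2008, Sec. 5.5): for measurable $g\ge0$,
$$\int_Eg\,|\det\nabla T|\,dx=\int\sum_{x\in E\cap T^{-1}(y)}g(x)\,dy.$$
The critical points of $T$ therefore have a null image. Since $\mathbb P'$ has a density, they form a $\mathbb Q'$-null set, which we remove from $E$.

The formula now gives $p'(y)=\sum_{x\in E\cap T^{-1}(y)}q'(x)/\det\nabla T(x)$ for almost every $y$. In particular, $q'(x)\le p'(T(x))\det\nabla T(x)$ for $\mathbb Q'$-almost every $x$. Combining this with (2) and semi-log-concavity gives
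$$\begin{aligned}q'(x)&\le q'(x)^{1-t}p'(T(x))^t\det\nabla T_t(x)\\&\le2e^{tD}q(x)^{1-t}q(T(x))^t\det\nabla T_t(x)\\&\le2e^{tD+tL|T(x)-x|^2/2}\,q(T_t(x))\det\nabla T_t(x).\end{aligned}$$
By Step 2 and the area formula for $T_t$, every bounded continuous $g\ge0$ satisfies
$$\mathbb E_{\pi_N}\big[g((1-t)X+tY)\,e^{-tL|Y-X|^2/2}\big]\le2e^{tD}\,\mathbb E_{\mathbb Q}g.\tag{3}$$

**Step 4. Let $N\to\infty$.** The given coupling has cost at most $W^2$, so $\mathbb E_{\pi_N}(|Y-X|^2-W^2)_+^3\le W^2/N$. By compactness, a subsequence of $(\pi_N)$ converges weakly. Its limit is a coupling with $|Y-X|\le W$ that satisfies (3) for every $t$. This proves the claim. ∎

### B.2 Stable extrapolation

**Lemma B.2 (Extrapolation rule).** Let $\rho>0$, $G\ge1$, $u\in(0,1]$, and $\theta=\theta(\rho,G)$. There are finitely many nodes $t_l\in[0,1/G]$ and real coefficients $c_l$ summing to one, depending only on $(\rho,G,u)$, such that
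$$u\sum_l|c_l|\le9u^\theta\qquad\text{and}\qquad\Big\|\Phi(1)-\sum_lc_l\Phi(t_l)\Big\|\le9Au^\theta$$
for every Hilbert space valued $\Phi$ on $[0,1]$ that satisfies
$$\sup_t\|\Phi^{(j)}(t)\|\le A\,j!\,\rho^j\qquad\text{for all }j\ge0.\tag{4}$$

*Proof.* By scaling and taking inner products with unit vectors, it suffices to treat real $\Phi$ with $A=1$. Say that $t$ has *cost at most $b$* if some rule with nodes in $[0,1/G]$ and coefficients summing to one satisfies
$$\sup_\Phi\Big|\Phi(t)-\sum_lc_l\Phi(t_l)\Big|+u\sum_l|c_l|\le b.$$
Every point of $[0,1/G]$ has cost at most $u$. We must show that the point $1$ has cost at most $9u^\theta$.

**One step.** Let $I\subset J\subset[0,1]$ be intervals with $\rho|J|\le a<1$ and $2e|J|/|I|\le\Gamma$. Suppose all points of $I$ have cost at most $b\le1$.

Interpolate at $r$ equally spaced points spanning $I$ and evaluate at $t\in J$. The Lagrange remainder is at most $a^r$, and the Lagrange coefficients sum to one. For $r\ge2$, their absolute values sum to at most
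$$\sum_{i=0}^{r-1}\frac{((r-1)|J|/|I|)^{r-1}}{i!\,(r-1-i)!}=\frac{(2(r-1)|J|/|I|)^{r-1}}{(r-1)!}\le\Gamma^{r-1}.$$
The same bounds hold for a single node when $r=1$.

Substituting the rule for each interpolation point shows that $t$ has cost at most $a^r+b\Gamma^{r-1}$. With $r=1+\lfloor\log(1/b)/\log(\Gamma/a)\rfloor$, this is at most
$$2\,b^{\log(1/a)/\log(\Gamma/a)}.\tag{5}$$

**Case $\rho\le1/2$.** Apply (5) with $I=[0,1/G]$, $J=[0,1]$, $a=\rho$, and $\Gamma=2eG$.

**Case $\rho>1/2$.** If $3u^\theta>1$, a single node gives cost at most $2+u\le9u^\theta$. Otherwise, let $N=\lceil4\rho\rceil$ and $\theta_0=\log2/\log(4eG)$, and for $1\le i\le N$ define
$$I_i=\Big[\frac{i-1}N,\frac iN\Big],\qquad b_i=3u^{\theta_05^{1-i}}\le3u^\theta\le1.$$
We show by induction that the points of $I_i$ have cost at most $b_i$.

For $i=1$, apply (5) with $I=I_1\cap[0,1/G]$, $J=I_1$, $a=1/2$, and $\Gamma=2eG$. For the inductive step, use $I=I_i$, $J=I_i\cup I_{i+1}$, $a=1/2$, and $\Gamma=4e$. Since $\log2/\log(8e)>1/5$, the new cost is at most $2b_i^{1/5}\le b_{i+1}$. As $1\in I_N$, the proof is complete. ∎

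### B.3 An oracle inequality for SST

Define the augmented features $f_i=(\phi(x_i),\sqrt\lambda\,e_i)$. Their Gram matrix is $K$, and $\mathrm{MMD}_\lambda(w)=\|\sum_iw_if_i\|$. The following is the standard herding argument applied to a larger convex set.

**Lemma B.3 (SST competes with all signed weights).** If $\max_i\|f_i\|\le\tilde A$, then every constant-preserving $w$ satisfies
$$\mathrm{MMD}_\lambda(w_{\rm SST})\le\mathrm{MMD}_\lambda(w)+11\tilde A\|w\|_1/\sqrt m.$$

*Proof.* The candidate with $B=1$ has error at most $3\tilde A$, so we may assume $\|w\|_1\le m$. Let $b=(\|w\|_1-1)/2$ be the negative mass of $w$, and let $B$ be the smallest grid value with $B\ge b$. Then $B\le\|w\|_1$, and $\sum_iw_if_i$ belongs to the convex set
$$\mathcal C=(1+B)\operatorname{conv}\{f_i\}-B\operatorname{conv}\{f_i\}.$$

Let $z$ be the element of $\mathcal C$ with least norm, and let $S_t=\sum_iv_if_i$ after $t$ steps. The increment $y=S_{t+1}-S_t$ minimizes $\langle S_t,\cdot\rangle$ over $\mathcal C$, so $\langle S_t,y-z\rangle\le0$. Optimality of $z$ gives $\langle z,y-z\rangle\ge0$. Therefore
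$$\|S_{t+1}-(t+1)z\|^2\le\|S_t-tz\|^2+\|y-z\|^2.$$
Since $\|y-z\|\le6B\tilde A$, we obtain $\|S_T/T\|\le\|z\|+6B\tilde A/\sqrt T$. Finally, $T\ge m/3$ and $6\sqrt3<11$. ∎

### B.4 From a path to a coreset

**Lemma B.4 (Reduction).** Suppose Assumption 1 holds and $\mathcal S_n\subset\mathcal X$ on an event $\mathcal E$. Let a possibly random $\Phi$ satisfy (4) and $\|\Phi(1)\|\le\varepsilon_{\rm tail}$. Suppose that for each $t\in[0,1/G]$ there are random $\omega_1,\dots,\omega_n\ge0$ with
$$\mathbb E\Big\|\frac1n\sum_i\omega_i\phi(x_i)-\Phi(t)\Big\|^2\le\frac{6A^2}m,\qquad\mathbb E\Big(\frac1n\sum_i\omega_i-1\Big)^2\le\frac6m,\qquad\frac{\mathbb E|\omega|^2}{n^2}\le\frac6m.\tag{6}$$
Then (1) holds with $\theta=\theta(\rho,G)$.

*Proof.* Put $\tilde A=A+\sqrt\lambda$ and $u=m^{-1/2}$, and take $(t_l,c_l)$ from Lem. B.2. Normalize the weights $\omega$ for $t_l$ to obtain $w^{(l)}\in\Delta_{n-1}$, using uniform weights if $\omega=0$. In either case, $\|w^{(l)}-\omega/n\|_1=|1-\frac1n\sum_i\omega_i|$. The triangle inequality and (6) give
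$$\mathbb E\Big[\Big\|\sum_iw_i^{(l)}f_i-(\Phi(t_l),0)\Big\|\mathbf 1_{\mathcal E}\Big]\le\sqrt6\,u\,(A+\sqrt\lambda+\tilde A)\le5\tilde Au.$$

The vector $w=\sum_lc_lw^{(l)}$ is constant-preserving and has $\|w\|_1\le\sum_l|c_l|$. By Lems. B.2 and B.3,
$$\mathbb E[\mathrm{MMD}_\lambda(w_{\rm SST})\mathbf 1_{\mathcal E}]\le\varepsilon_{\rm tail}+9Au^\theta+(5+11)\tilde A\,u\sum_l|c_l|\le\varepsilon_{\rm tail}+153\tilde Au^\theta.\qquad∎$$

## C Analysis of Signed Stein Thinning

### C.1 Proof of Thm. 1: MMD guarantee for SST

We may assume that $Y$ is bounded on $\mathcal G$. Otherwise, intersect $\mathcal G$ with $\{|Y|\le R\}$ and let $R\to\infty$ in the final bound.

Let $\mathbb Q'$ and $\mathbb P'$ be the laws of $X$ and $Y$ given $\mathcal G$. They are supported in $\mathcal X$ and satisfy the hypotheses of Lem. B.1. Let $(X',Y')$ be the coupling it provides, and define
$$X_t=(1-t)X'+tY',\qquad\Phi(t)=\mathbb E\,\phi(X_t).$$
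Differentiation under the expectation gives (4) with $\rho=W/\sigma$. Since $\mathbb E\phi(Y)=0$,
$$\|\Phi(1)\|=\|\mathbb E[\phi(Y)\mathbf 1_{\mathcal G^c}]\|/\Pr(\mathcal G)\le\varepsilon_{\rm tail}.$$

For $t\le1/G$, let $r_t$ be the density of $X_t$ relative to $\mathbb Q$. It vanishes outside $\mathcal X$, and
$$\mathbb E_{\mathbb Q}r_t^2\le\operatorname{ess\,sup}r_t\le2e^{D_*/G}\le\frac{2en}{\tau m}.$$
Set $\omega_i=r_t(x_i)$. Apply Assumption 3 to $r_t$ and to each coordinate of $r_t\phi$ in an orthonormal basis. Since $2e<6$ and $\tau\ge1$, all three bounds in (6) follow. Lem. B.4 completes the proof. ∎

### C.2 Proof of Cor. 1: Change of measure for analytic functions

Use the path from App. C.1 with $\Phi(t)=\mathbb Ef(X_t)$ and $G=\max\{1,D_*\}$. For $t\le1/G$ we have $0\le\Phi(t)\le2e\,\mathbb E_{\mathbb Q}f$. For any $u\in(0,1]$ with $u\ge\mathbb E_{\mathbb Q}f$, Lem. B.2 then gives
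$$\Phi(1)\le9(1+2e)u^\theta\le58u^\theta.$$
Let $u$ decrease to $\mathbb E_{\mathbb Q}f$, and note that $\mathbb E_{\mathbb P}f\le\Phi(1)+\Pr(\mathcal G^c)$. ∎

### C.3 Proof of Thm. 2: MMD guarantee for noisy inputs

Whenever the ball of radius $2s\sqrt d$ around $z_i$ is not contained in $\mathcal X$, replace $z_i$ by the center of $\mathcal X$ and change $x_i$ accordingly. This preserves the independence condition and changes nothing on $\mathcal E$. We may therefore assume that all these balls lie in $\mathcal X$.

Let $\bar\xi$ be a standard Gaussian vector conditioned on $|\bar\xi|\le2\sqrt d$, an event of probability at least $3/4$. Put $G=(W/s)^2\ge16d$. For $y\in\mathcal X$ and $t\le1/G$, let $r_{i,t,y}$ be the density of $(1-t)(z_i+s\bar\xi)+ty$ relative to $\mathcal N(z_i,s^2I)$, with $z_i$ held fixed. It vanishes outside $\mathcal X$. Maximizing the ratio of two Gaussian densities gives
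$$r_{i,t,y}\le\frac43(1-t)^{-d}\exp\Big(\frac{t|y-z_i|^2}{2s^2(2-t)}\Big)\le\frac43e^{t(2d+G/2)}\le4.\tag{7}$$

Draw $Y\sim\mathbb P(\cdot\mid\mathcal X)$ and $\bar\xi$ independently of each other and of the input. Set
$$\omega_i=\mathbb E_Y\,r_{i,t,Y}(x_i),\qquad\Phi(t)=\frac1n\sum_i\mathbb E_{\bar\xi,Y}\,\phi\big((1-t)(z_i+s\bar\xi)+tY\big).$$
For every realization of the centers, $\Phi$ satisfies (4) with $\rho=W/\sigma$. As in App. C.1, $\|\Phi(1)\|\le\varepsilon_{\rm tail}$.

Given $(z_1,\dots,z_i,\xi_1,\dots,\xi_{i-1})$, the variable $\omega_i$ has mean one and second moment at most $4$. The conditional mean of $\omega_i\phi(x_i)$ is the $i$-th expectation in the definition of $\Phi(t)$. Martingale differences are orthogonal and $n\ge m$, so (6) holds. Now apply Lem. B.4. ∎

### C.4 Proof of Cor. 2: Biased scores determine the target

Modify the input as in App. C.3, and translate so that $\mathcal X$ is centered at $0$. Take $(t_l,c_l)$ from Lem. B.2 with $\rho=W/\sigma$, $G=(W/s)^2$, and $u=n^{-1/2}$. For $y\in\mathcal X$, define
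$$\widehat S(y)=\sum_l\frac{c_l}n\sum_ir_{i,t_l,y}(x_i)\nabla\log p(x_i),\qquad\widehat U(y)=\int_0^1\langle\widehat S(ay),y\rangle\,da.$$
Let $\widehat{\mathbb P}$ have density proportional to $e^{\widehat U}$ on $\mathcal X$. Put $b=9AWu^\theta$. We may assume $b\le1$, since the claim is otherwise trivial.

Fix $y$ and let $Z(y)=\widehat U(y)-\log p(y)+\log p(0)$. Write $\widehat U(y)=\sum_i\zeta_i$, where $\zeta_i$ is the contribution of $x_i$. By (7) and Lem. B.2, $|\zeta_i|\le4b/\sqrt n$.

Apply Lem. B.2 to the path in App. C.3, with $\nabla\log p$ in place of $\phi$ and the point $ay$ in place of $Y$. It shows that the conditional means of the $\zeta_i$ sum to within $b$ of $\log p(y)-\log p(0)$.

Thus $|Z(y)|\le b+|M|$ for a martingale sum $M$. Hoeffding's lemma gives $\mathbb Ee^{\mu M}\le e^{8\mu^2b^2}$ for all real $\mu$. By Cauchy–Schwarz,
$$\mathbb E|e^{Z(y)}-1|\le\mathbb E\big[|Z(y)|e^{|Z(y)|}\big]\le Cb.$$
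With $\mathbb P'=\mathbb P(\cdot\mid\mathcal X)$ we have $d\widehat{\mathbb P}\propto e^Zd\mathbb P'$, so $\mathrm{TV}(\widehat{\mathbb P},\mathbb P')\le\int|e^Z-1|\,d\mathbb P'$. Take expectations and add $\mathrm{TV}(\mathbb P',\mathbb P)=\mathbb P(\mathcal X^c)$. ∎

## D Lower Bounds and Tempering

### D.1 Proof of Thm. 3: Lower bounds for simplex and signed coresets

Write $x=(u,z)\in\mathbb R\times\mathbb R^{d-1}$. Under $\mathbb Q$, let $u$ be exponential with mean $W/D$, and let $z\sim\mathcal N(0,I/(d-1))$ be independent of $u$. Let $\mathbb P$ be the translate of $\mathbb Q$ by $We_1$. Then $p/q=e^D\mathbf 1\{u\ge W\}$, so Assumption 2 holds. Since $W\le1$ and $D\ge4$, we also have $\mathbb E_{\mathbb P}|x|^2\le3$.

Put $\bar u=W/G'\le W/2$ and $\gamma=\sqrt{4\log(8n)/(d-1)}\le1/2$. Consider the event that, for all $i\ne l$,
$$0\le u_i\le\bar u,\qquad|z_i|^2\ge1/2,\qquad|\langle z_i,z_l\rangle|\le\gamma|z_i||z_l|.$$
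By the exponential, chi-squared, and spherical cap tail bounds, the three conditions fail with probabilities at most $1/8$, $ne^{-(d-1)/16}\le1/8$, and $n^2e^{-(d-1)\gamma^2/2}\le1/8$. We work on this event. For constant-preserving weights, centering the kernel does not change the MMD.

**Part (a).** Let $y=(W/2)e_1$. The function $f(x)=(u-W/2)(1+|x-y|^2)^{-3/2}$ is the derivative of the IMQ kernel in $y_1$, and it has RKHS norm one. It is nonpositive at every input point. Jensen's inequality gives $\mathbb E_{\mathbb P}f\ge(W/2)\,4^{-3/2}=W/16$, which proves the lower bound. The IMQ feature map is $1$-Lipschitz, so the MMD between $\mathbb Q$ and $\mathbb P$ is at most $W$.

**Part (b).** Let $j$ be the least odd integer with $\gamma^j\le1/(2m)$. Let $r=\lceil\log m/(2\log(1/\bar u))\rceil$ and $N=j+r$.

Fix $a\in[N,N+1]$. Let $\varepsilon_a$ be the MMD of $w$ for the kernel $e^{-a|x-y|^2}$, and put $\tilde w_i=w_ie^{-a|x_i|^2}$. Expanding $e^{2a\langle x,y\rangle}$ over multi-indices $\alpha$ gives
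$$\varepsilon_a^2=\sum_\alpha\frac{(2a)^{|\alpha|}}{\alpha!}\Big(\sum_i\tilde w_ix_i^\alpha-\mathbb E_{\mathbb P}\big[e^{-a|x|^2}x^\alpha\big]\Big)^2.$$

*Small error forces small weights.* Keep only the terms with $\alpha_1=0$ and $|\alpha|=j$. Their expectations vanish because $j$ is odd and $z$ is symmetric. On the support of $w$, the matrix with entries $(\langle z_i,z_l\rangle/(|z_i||z_l|))^j$ has smallest eigenvalue at least $1/2$, by Gershgorin's theorem. Since $a^j\ge j!$,
$$\varepsilon_a^2\ge\frac{(2a)^j}{j!}\sum_{i,l}\tilde w_i\tilde w_l\langle z_i,z_l\rangle^j\ge2^{j-1}\sum_i\tilde w_i^2|z_i|^{2j}\ge\frac{|\tilde w|^2}2.$$

*Small weights cannot extrapolate.* Now keep only $\alpha=re_1$. Using $(2a)^r\ge r!$, the bound $u\ge W$ under $\mathbb P$, Jensen's inequality, and $\sqrt m\,\bar u^r\le1$, we get
$$\varepsilon_a\ge W^re^{-3a}-\sqrt m\,\bar u^r|\tilde w|\ge W^re^{-3a}-\sqrt2\,\varepsilon_a.$$
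Hence $\varepsilon_a\ge\frac13W^re^{-3(N+1)}$.

The IMQ kernel is the mixture $\int_0^\infty e^{-a|x-y|^2}e^{-a}(\pi a)^{-1/2}da$, and the mixing measure gives $[N,N+1]$ mass at least $e^{-2(N+1)}$. Squared MMD is linear in the kernel, so
$$\mathrm{MMD}(w)\ge\tfrac13W^re^{-4(j+r+1)}.$$
Substituting $r\le1+\frac{\log m}{2\log(G'/W)}$ and $j\le3+\frac{\log m}{\log(1/\gamma)}$ proves (b). ∎

### D.2 Proof of Thm. 4: Correcting for tempering

Normalize $V$ so that its minimum is $V(0)=0$. Put $R=6/\beta$ and $\mathcal X=\{|x|^2\le Rd\}$. Both $\mathbb P$ and $\mathbb Q$ are $\beta$-strongly log-concave and have second moment at most $d/\beta$. By Gaussian concentration, each gives $\mathcal X^c$ mass at most $e^{-d}$.

**Part (a).** Consider the vector field $g(x)=x(1+|x|^2/d)^{-3/2}$. It equals $d\,\nabla_yk(x,y)|_{y=0}$ for the base kernel $k$, so its norm in the $d$-fold product of the base RKHS is $d$. Consequently $h=\nabla\cdot g-\langle\nabla V,g\rangle$ satisfies $|\sum_iw_ih(x_i)|\le d\,\mathrm{MMD}(w)$. Direct differentiation gives
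$$h(x)\le(1+|x|^2/d)^{-3/2}\big(d-\langle x,\nabla V(x)\rangle\big).$$

We next show that $\langle x,\nabla V(x)\rangle$ exceeds $d$ by a constant factor at every input point. For $t>0$, smoothness gives $V((1+t)x)\le V(x)+t\langle x,\nabla V(x)\rangle+\kappa t^2|x|^2/2$. A change of variables then yields
$$\mathbb E_{\mathbb Q}\exp\big(-\beta t\langle x,\nabla V\rangle-\beta\kappa t^2|x|^2/2\big)\le(1+t)^{-d}.$$
Let $b=(1+1/\beta)/2$, so that $b>1$ and $\beta b<1$. By Markov's inequality,
$$\mathbb Q\big(x\in\mathcal X,\ \langle x,\nabla V\rangle\le bd\big)\le\exp\big(d\,[\beta bt+\beta\kappa Rt^2/2-\log(1+t)]\big).$$
For a small $t$ depending only on $(\beta,\kappa)$, the right side is at most $e^{-c_1d}$ with $c_1>0$.

Thus, with probability at least $1-n(e^{-d}+e^{-c_1d})$, every input point has $h(x_i)\le-(1+R)^{-3/2}(b-1)d$. On that event, $\mathrm{MMD}_{\rm OPT}\ge(1+R)^{-3/2}(b-1)$. Taking $c$ small proves (a).

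**Part (b).** The score is $(\kappa\sqrt{Rd},\ \sqrt d/(2\kappa))$-analytic on $\mathcal X$. By Prop. 1, Assumption 1 holds with $A\le C\sqrt d$ and $\sigma=\sqrt d/(4\kappa)$.

Convexity gives $V(\beta x)\le\beta V(x)$, so $\int e^{-\beta V}\le\beta^{-d}\int e^{-V}$ and $p/q\le\beta^{-d}$. The independent coupling with $\mathcal G=\{X,Y\in\mathcal X\}$ therefore satisfies Assumption 2 with
$$L=0,\qquad D=d\log(1/\beta),\qquad W=2\sqrt{Rd},\qquad\Pr(\mathcal G^c)\le2e^{-d}<1/2.$$
The ratio $W/\sigma=8\kappa\sqrt R$ is constant, so $\theta\ge2c/\log d$ for small enough $c$.

Finally, $\mathbb E_{\mathbb P}\|\phi\|^2=\mathbb E_{\mathbb P}|\nabla V|^2+1\le\kappa d+1$. Cauchy–Schwarz gives $\varepsilon_{\rm tail}\le C\sqrt d\,e^{-d/2}$, which is at most $C\sqrt d\,m^{-c/\log d}$ because $m\le e^{cd}$. Since $\Pr(\mathcal E^c)\le ne^{-d}$, Thm. 1 and Markov's inequality prove (b). ∎
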